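# Privacy-Preserving Fusion With Per-Link Acknowledgments: Diversity-Coding Limits and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract—** In encoding-based privacy mechanisms for sensor networks, each sensor adapts its packets to the acknowledgments of its own lossy link. We ask which average packet lengths allow such sensors to give a fusion center bounded mean-square error, while an eavesdropper of unlimited computing power learns arbitrarily little about the whole state trajectory. The plant is linear and Gaussian, dropouts are independent, and the parties share public randomness but no key. Each sensor observes a set of unstable modes, and ties between dropout exponents and growth rates are excluded. We reduce the question to a static diversity coding problem, in which dropout probabilities determine the decoding demands and secrecy capacities determine the rates. The reduction is exact, up to the boundary of the region, if every sensor either observes all unstable modes or can afford to forward those it observes. It is also exact if all unstable eigenvalues have the same modulus. Otherwise it gives inner and outer bounds. We obtain closed-form conditions for a single modulus, and for identical links whose sensors observe all unstable modes. No such condition exists in general: deciding whether given packet lengths suffice is undecidable, even for diagonal plants with two distinct eigenvalues.

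## I. Introduction

A fusion center that monitors an unstable process over wireless links faces two problems at once. Packets are lost, and packets are overheard. Control-theoretic secrecy uses the first problem against the second, since a packet that reaches the user and escapes the eavesdropper is a shared secret.

For one sensor with real-valued packets, state-secrecy codes exploit such an event to make the eavesdropper's optimal error diverge [2]. A finite-alphabet, nonstochastic version is studied in [3], and linear privacy transformations in [4]. Huang, Liu and He [1] posed the privacy-preserving fusion estimation (PPFE) problem for several sensors with different dropout rates. Their privacy-preserving mechanism (PPM) is decentralized: each sensor quantizes a difference from the last packet acknowledged on its own link. They give sufficient conditions for the user, including a comparison of total channel capacity with topological entropy, and they analyze one eavesdropping filter. This leaves open what any PPM with this architecture can achieve against an optimal eavesdropper.

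Existing data-rate theorems do not answer the question, even without secrecy. They treat lossless links [5]–[7], a single lossy link [8], or lossy links with real-valued packets [9]. Recent multi-sensor lower bounds for quadratic cost appear in [10]. The difficulty here is that a sensor cannot tell when another link has failed. Protection against such failures must therefore be sent all the time, and all of it must be kept secret.

Under Assumptions 1 and 2 below, and with a constraint on average packet length, our contributions are as follows.

1. We prove a necessary condition for all causal PPMs with per-link acknowledgments, however nonlinear or time-varying. Every set of links whose joint outage is too likely for a given mode must be dispensable for that mode, at its full entropy rate. Coding across time gives no way around this.
2. We turn every zero-error diversity code into a keyless PPM with bounded error and arbitrarily small total leakage. This matches the necessary condition in the two classes named in the abstract (Theorem 1), and yields explicit thresholds (Corollaries 1 and 2).
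3. We prove that the PPFE problem is undecidable (Theorem 5). Hence no computable exact test, such as a Mahler-measure formula or a finite family of matrix inequalities, covers all systems.

Several ingredients are borrowed. The secrecy capacity of one link, its converse and the idea of key reuse are due to Czap et al. [11]. Our source labels form a tree code in the spirit of [12], [13]. The static regions are those of diversity coding [14], [15]. Undecidability is known for network coding [16], for index coding [17] and for decentralized finite-state decision problems [18]. Our proof reduces from Yashfe's theorem on matroids [19], using a link between matroids and side information of the kind found in [20]. What is new is the reduction of fusion estimation to the static problem, and the embedding of all matroids into the restricted demands that independent dropouts generate.

Section II states the problem. Section III contains the results and their proofs. Section IV works out two examples, and Section V concludes.

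*Notations:* Logarithms are base 2, and $[M]=\{1,\dots,M\}$. Vector inequalities, $\lfloor\cdot\rfloor$ and the fractional part $\operatorname{frac}(\cdot)$ are taken entrywise. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $a^+=\max\{a,0\}$, and $Y_S=(Y_i)_{i\in S}$. A set function is *almost entropic* if it is a limit of joint-entropy functions of finite random variables. These functions form a closed convex cone. The cone contains all finite conditional-entropy functions of discrete variables, and is closed under conditioning, written $g(a|b)=g(a,b)-g(b)$.

## II. Problem Statement

### A. Plant and Sensors

Consider
$$x_{k+1}=Ax_k+w_{k+1},\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad i\in[M],\tag{1}$$
with $x_k\in\mathbb R^{d_x}$. The initial state is Gaussian. The noises are white, zero-mean and Gaussian, with covariances $Q>0$ and $R_i\ge0$. All of these are mutually independent. Write $\mathbf x=(x_k)_{k\ge0}$, and let $\mathcal N_i$ be the unobservable subspace of $(A,C_i)$.

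**Assumption 1.** There is an $A$-invariant decomposition $\mathbb R^{d_x}=X_0\oplus X_1\oplus\dots\oplus X_J$, with $J\geq1$, such that:

- $A$ is Schur stable on $X_0$;
- for $j\ge1$, all eigenvalues of $A_j=A|_{X_j}$ have the same modulus $2^{h_j}>1$;
- for each sensor there is a set $J_i\subseteq[J]$ with $\bigoplus_{j\in[J]\setminus J_i}X_j\subseteq\mathcal N_i\subseteq X_0\oplus\bigoplus_{j\in[J]\setminus J_i}X_j$.

If $A$ is unstable with no eigenvalue on the unit circle, this holds whenever the unstable eigenvalues are simple, and also whenever every $(A,C_i)$ is detectable.

We call $X_j$ a *mode*, and say that sensor $i$ observes the modes in $J_i$. Fix a basis of each mode, and let $\xi_{j,k}\in\mathbb R^{d_j}$ be the component of $x_k$ in $X_j$. The entropy rate of mode $j$ is $\eta_j=d_jh_j$, and $\eta(\mathcal J)=\sum_{j\in\mathcal J}\eta_j$.

### B. Links and Encoding-Based PPMs

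The packet $z_{i,k}$ reaches the user if $\gamma_{i,k}=1$, and the eavesdropper if $\gamma^e_{i,k}=1$. These Bernoulli variables are independent of each other and of everything else. Their means are $p_i\in(0,1)$ and $q_i\in[0,1)$. The outputs $\zeta_{i,k}$ and $\zeta^e_{i,k}$ equal $z_{i,k}$ or an erasure symbol.

A *scheme* consists of $M$ encoders and a causal estimator $\hat x_k$. Everyone, including the eavesdropper, knows the scheme and a public random seed $U$.

The packet $z_{i,k}$ may be any function of $y_{i,0:k}$, the sensor's own acknowledgments $\gamma_{i,0:k-1}$, its independent private randomness, and $U$. It is a binary string from a prefix-free set, which may depend on $k$, $\gamma_{i,0:k-1}$ and $U$. The PPM of [1] has this form once its integer outputs are written in binary. The scheme has *budget* $B=(B_i)$ if
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E|z_{i,k}|\le B_i,\qquad i\in[M],$$
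where $|z|$ is the length of $z$.

Two quantities describe a link. The first is the channel capacity used in [1]:
$$\mathscr C_i=-\tfrac12\log(1-p_i),\qquad \mathscr C(F)=\sum_{i\in F}\mathscr C_i .$$
All links in $F$ drop $d$ given consecutive packets with probability $2^{-2d\mathscr C(F)}$. The second is the secrecy capacity of [11]. With $u_i=1-(1-p_i)(1-q_i)$, it is
$$\mathscr S_i=s_iB_i,\qquad \frac1{s_i}=\frac1{p_i}+\frac{q_i}{u_ip_i(1-q_i)}.\tag{2}$$

**Assumption 2.** $\mathscr C(F)\ne h_j$ for all $F\subseteq[M]$ and $j\in[J]$.

### C. Problem

The secrecy criterion of [1] asks the mean of the eavesdropper's error to diverge. An eavesdropper who computes a conditional expectation has zero mean error, so we use a criterion that applies to every estimator. The *leakage* is
$$L_n=I(\mathbf x;\,\zeta^e_{[M],0:n}\mid U,\gamma,\gamma^e),$$
where $\gamma$ and $\gamma^e$ denote all channel outcomes.

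**Definition 1.** A budget $B$ is *feasible* if, for every $\varepsilon>0$, some scheme with budget $B$ satisfies

- (i) $\sup_k\mathbb E\|x_k-\hat x_k\|^2<\infty$;
- (ii) $\sup_nL_n\le\varepsilon$.

It is *attainable* if every $B'>B$ is feasible.

By the Gaussian rate-distortion bound, (ii) forces every estimate of $a^\top x_k$ by the eavesdropper to have mean-square error at least $2^{-2\varepsilon}\operatorname{Var}(a^\top x_k)$. This holds for all $a$ and $k$, even for noncausal estimates.

**Problem 1.** Determine the attainable budgets.

## III. Main Results

### A. The Attainable Region

Call $(j,S)$, with $j\in[J]$ and $S\subseteq[M]$, a *demand* if
$$\mathscr C([M]\setminus S)<h_j .\tag{3}$$
Thus the links outside $S$ fail together too often for mode $j$ to rely on them.

A *diversity code* maps messages $m_j\in\{0,1\}^{b_j}$ to words $c_i\in\{0,1\}^{N_i}$. Each $c_i$ depends only on $m_{J_i}$, and $c_S$ determines $m_j$ for every demand $(j,S)$. Let $\mathcal R_0$ be the set of $r\in\mathbb R_{\ge0}^M$ such that, for each $\epsilon>0$, there are $\tau>0$ and a diversity code with $b_j\ge\tau\eta_j$ and $N_i\le\tau(r_i+\epsilon)$.

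Let $\mathcal R$ be the set of $r$ for which some almost entropic $g$ on the symbols $W_1,\dots,W_J,Y_1,\dots,Y_M$ satisfies
$$g(W_j)=\eta_j,\qquad g(W_{[J]})=\eta([J]),\tag{4}$$
$$g(Y_i|W_{J_i})=0,\qquad g(Y_i)\le r_i,\tag{5}$$
$$g(W_j|Y_S)=0\quad\text{for every demand }(j,S).\tag{6}$$
All such $g$ are bounded by $\eta([J])$, so $\mathcal R$ is closed.

**Theorem 1.** Let Assumptions 1 and 2 hold.

- (i) If $\mathscr S>r$ for some $r\in\mathcal R_0$, then $B$ is feasible.
- (ii) If some scheme with budget $B$ has bounded mean-square error and $L_n=o(n)$, then $\mathscr S\in\mathcal R$.
- (iii) Suppose that one of the following holds:
  - (H1) every sensor has $J_i=[J]$ or $\mathscr S_i\ge\eta(J_i)$;
  - (H2) $h_1=\dots=h_J$.

  Then $B$ is attainable if and only if $\mathscr S\in\mathcal R$.

Part (i) is proved in Sections III-B and III-C, part (ii) in Section III-D, and part (iii) in Section III-E. Taking $q_i=0$ gives the corresponding result without an eavesdropper.

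We use two published tools.

**(T1)** *Quasi-uniform variables* [21]. Let $g$ be almost entropic and $\epsilon>0$. For arbitrarily large $\tau$ there are finite random variables such that every subfamily is uniform on its support and has entropy within $\epsilon\tau$ of the corresponding value of $\tau g$.

**(T2)** *Strong functional representation* [22]. Suppose that $Y$ is discrete and $\iota=I(W;Y|\Omega)<\infty$. Then $Y$ can be represented as a function of $(W,\Omega,Z)$, where $Z$ is independent of $(W,\Omega)$ and $H(Y|\Omega,Z)\le\iota+\log(\iota+1)+4$.

### B. Fusion Design and the Legitimate User's Performance

Fix $r\in\mathcal R_0$ with $r<\mathscr S$, and a frame length $T\ge d_x$. The PPM has three stages: labelling, diversity coding and encryption.

*Stage 1: labels.* Sensors with different noises must feed the same messages into a diversity code. They will occasionally disagree, and they cannot detect this. The labels must let the user repair the damage before the instability amplifies it.

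Fix a mode $j$. Let $\Phi$ be the $T$th power of $A_j$, and put $d=d_j$, $\beta=2+\|\Phi\|$ and
$$b=\Big\lceil\log\Big(12\sum_{m\ge0}(4\beta+2m+3)^d\,2^{-m}\Big)\Big\rceil .$$
Gelfand's formula gives $b=T\eta_j+o(T)$.

**Lemma 1.** There are $\alpha_1,\alpha_2,\ldots\in[0,1]^d$ with the following property. Let $1\le n'\le n$, $\delta_{n'-1}=0$ and $\delta_{n'},\dots,\delta_n\in\mathbb Z^d\setminus\{0\}$. Set
$$\psi_m=\mathbf 1\{\operatorname{dist}(\alpha_m^\top\delta_m,\mathbb Z)\ge2^{-b}\}+(\|\delta_m-\Phi\delta_{m-1}\|-2\beta)^+ .$$
Then $\sum_{m=n'}^n\psi_m\ge(n-n'+1)/b$.

*Proof.* Let $\Psi_n$ be the sum of $2^{\,n-n'+1-b\sum_m\psi_m}$ over all $n'\le n$ and all such sequences, with $\Psi_0=0$. It suffices to keep $\Psi_n\le1$.

Suppose that $\Psi_{n-1}\le1$, and draw $\alpha_n$ uniformly. For $\delta_n\ne0$, the number $\alpha_n^\top\delta_n$ is uniform modulo 1. Hence the factor contributed by the indicator in $\psi_n$ has mean at most $3\cdot2^{-b}$. Counting lattice points in cubes gives, for every $y\in\mathbb R^d$,
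$$\sum_{\delta\in\mathbb Z^d}2^{-b(\|\delta-y\|-2\beta)^+}\le\sum_{m\ge0}(4\beta+2m+3)^d2^{-m}\le\frac{2^b}{12}.$$
A sequence ending at $n$ either starts at $n$ or extends one ending at $n-1$. Therefore
$$\mathbb E\Psi_n\le(\Psi_{n-1}+1)\cdot2\cdot3\cdot2^{-b}\cdot\frac{2^b}{12}\le1 .$$
Choose $\alpha_n$ with $\Psi_n\le1$. ∎

Take independent uniform dithers $\upsilon_n\in[0,1)^d$ from $U$, and a step $\Delta>0$. Define $\theta_0=0$ and, for $n\ge1$,
$$\theta_n=\lfloor\xi_{j,nT}/\Delta+\upsilon_n\rfloor,\qquad \operatorname{lab}_n(\theta)=\lfloor2^b\operatorname{frac}(\alpha_n^\top\theta)\rfloor .$$

By Assumption 1, a sensor with $j\in J_i$ can compute $\xi_{j,nT}+e_{i,j,n}$ from its last $d_x$ measurements. The error $e_{i,j,n}$ is a fixed linear function of the noises at times in $((n-1)T,nT]$. The sensor quantizes this estimate with the same dither and computes its $b$-bit label. Frame $n$ is *bad* if, for some sensor and some mode, the quantized estimate differs from the true $\theta_n$.

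Given labels $\hat m_1,\dots,\hat m_n$, the user chooses integer vectors $\hat\theta_1,\dots,\hat\theta_n$, with $\hat\theta_0=0$, to minimize $\sum_{m\le n}\operatorname{cost}_m(\hat\theta)$, where
$$\operatorname{cost}_m(\hat\theta)=\mathbf 1\{\operatorname{lab}_m(\hat\theta_m)\ne\hat m_m\}+(\|\hat\theta_m-\Phi\hat\theta_{m-1}\|-\beta)^+ .$$
A minimizer exists because the sublevel sets are finite.

**Lemma 2.** For large $\Delta$ there are random variables $\Xi_n$, depending only on $x_0$, the noises and the dithers, with $\sup_n\mathbb E\Xi_n^2<\infty$ and the following property. If $\hat m_m=\operatorname{lab}_m(\theta_m)$ in every frame $m\le n$ that is not bad, then $\|\Delta\hat\theta_n-\xi_{j,nT}\|\le\Xi_n$.

*Proof.* Let $\Gamma_m$ be the largest norm, over all modes and sensors, of the errors $e_{i,j,m}$ and of $\xi_{j,mT}-\Phi\xi_{j,(m-1)T}$. For $m=1$, use $\xi_{j,T}$ in place of the latter. The $\Gamma_m$ are independent, identically distributed for $m\ge2$, and have Gaussian tails.

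The true sequence satisfies
$$\operatorname{cost}_m(\theta)\le\chi_m:=\mathbf 1\{m\text{ is bad}\}+\Gamma_m/\Delta .$$
Given $x_0$ and the noises, the frames are bad independently, with probabilities at most $Md_x\Gamma_m/\Delta$. Consequently, for any fixed $\lambda>0$ and all large $\Delta$,
$$\mathbb E\,4^{\lambda(\chi_{n-a+1}+\dots+\chi_n)}\le2^a,\qquad 1\le a\le n.\tag{7}$$

Put $\delta=\hat\theta-\theta$, and suppose that $\delta_n\ne0$. Let $n-a$ be the last index at which $\delta$ vanishes, and let $\Sigma=\chi_{n-a+1}+\dots+\chi_n$. Replacing the last $a$ terms of $\hat\theta$ by the true ones cannot reduce its cost. So those terms cost at most $\Sigma$.

Equal labels imply $\operatorname{dist}(\alpha_m^\top\delta_m,\mathbb Z)<2^{-b}$. With the triangle inequality, this gives $\psi_m\le\operatorname{cost}_m(\hat\theta)+\operatorname{cost}_m(\theta)$. Hence $\sum\psi_m\le2\Sigma$, and Lemma 1 gives $a\le2b\Sigma$.

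Iterating $\|\delta_m\|\le\beta\|\delta_{m-1}\|+2\beta+\psi_m$, we obtain
$$\|\delta_n\|\le\beta^a(2a+2\Sigma)\le2^{-a}2^{\lambda\Sigma},\qquad \lambda=2b\log(2\beta)+4b+2 .$$
Thus, in all cases,
$$\|\delta_n\|^2\le\sum_{a=1}^n4^{-a}4^{\lambda(\chi_{n-a+1}+\dots+\chi_n)} .$$
By (7), the right side has mean at most 1. Finally, $\|\Delta\theta_n-\xi_{j,nT}\|\le\Delta$. ∎

*Stage 2: diversity coding.* The label of mode $j$ has $T\eta_j+o(T)$ bits. Since $r<\mathscr S$, concatenating copies of a suitable diversity code accommodates these labels with words of $N_i$ bits, where $\limsup_{T}N_i/T<\mathscr S_i$. Sensor $i$ applies its encoding map to its own labels and obtains a word $c_{i,n}$. In a frame that is not bad, all sensors encode the true labels. If the words received for a frame are inconsistent, the user takes an arbitrary label.

*Stage 3: encryption and retransmission.* Set $\pi_i=q_i/u_i+(1-u_i)^T$, and let $\kappa_i$ be the least integer with
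$$\kappa_ip_i(1-q_i)>N_i\pi_i .\tag{8}$$
At each time $0,T,2T,\dots$, sensor $i$ puts $\kappa_i$ fresh private random bits in its packet. These key blocks are never retransmitted.

Fix a start-up delay $n_0\ge1$. Let $K_{i,n}$ be the concatenation of the acknowledged key blocks sent before time $(n+n_0)T$. At that time the sensor releases the ciphertext
$$c_{i,n}+\Lambda_{i,n}K_{i,n}\pmod 2,$$
where $\Lambda_{i,n}$ is a fresh uniform binary matrix taken from $U$. Every packet contains all released ciphertexts that have not yet been acknowledged. Packet lengths therefore depend only on the sensor's own acknowledgments, and the user can decrypt every ciphertext it receives.

**Theorem 2.** For large $T$, then large $\Delta$, and every $n_0$, this PPM has budget $B$ and admits an estimator with bounded mean-square error.

*Proof.* A ciphertext is sent $1/p_i$ times on average. By (2) and (8), the average packet length is at most
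$$\frac{N_i/p_i+\kappa_i}{T}=\frac{N_i}{s_iT}+o(1),$$
which is less than $B_i$ for large $T$.

Fix a time $k$ and a mode $j$. Let $D_i$ be the length of the run of drops on link $i$ that ends at $k$, with $D_i=0$ if $\gamma_{i,k}=1$. Every ciphertext released on that link by time $k-D_i$ has arrived.

Let $D$ be the least $t\ge0$ with $\mathscr C(\{i:D_i>t\})<h_j$. By Assumption 2 and independence, there is $h'>h_j$ such that
$$\Pr\{D>t\}\le2^M2^{-2h't}.\tag{9}$$

The pair $(j,\{i:D_i\le D\})$ is a demand. The user therefore obtains labels as in Lemma 2 for all frames up to $n=\lfloor(k-D)/T\rfloor-n_0$. It estimates $\xi_{j,k}$ by $A_j^{k-nT}\Delta\hat\theta_n$, or by zero if $n\le0$. In both cases it predicts over fewer than $D+(n_0+1)T$ steps.

Take $h_j<h''<h'$. The channel outcomes are independent of the noises and the dithers. So, given these outcomes, the mean-square error is at most a constant times $2^{2h''D}$. By (9), its expectation is bounded uniformly in $k$. The stable component is estimated by zero. ∎

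### C. Confidentiality Analysis

**Theorem 3.** For the PPM above, $\sup_nL_n\to0$ exponentially fast as $n_0\to\infty$.

*Proof.* Consider link $i$. Let $\sigma_n$ be the number of bits of $K_{i,n}$ that the eavesdropper missed. It is $\kappa_i$ times a binomial variable with parameters $n+n_0$ and $p_i(1-q_i)$. Let $e_n$ be the total length of those ciphertexts, among the first $n$, that she ever hears.

She hears a ciphertext only if one of two things happens in the $T$ slots starting at its release. Either nobody receives a packet, or she receives the first packet that anybody receives. This event has probability at most $\pi_i$, and these events are independent for different ciphertexts. By (8) and Hoeffding's inequality, there is $c>0$, independent of $n_0$, such that
$$\mathbb E\min\{1,2^{e_n-\sigma_n}\}\le3e^{-c(n+n_0)}.\tag{10}$$

Fix a finite horizon. Condition on $U$, the channel outcomes and the key blocks she heard. These are jointly independent of the plant and the measurements. List each ciphertext she heard once.

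The listed bits equal a function of the measurements plus a known binary matrix applied to the key bits she missed. Those key bits are uniform and independent of the measurements. Her information about $\mathbf x$ is therefore at most the number of listed bits minus the rank of the matrix. This is the number of rows that lie in the span of earlier rows. The matrix is block diagonal over the links.

Now average over the matrices $\Lambda_{i,n}$. A row belonging to ciphertext $n$ is uniform on a space of dimension $\sigma_n$. The earlier rows of that link span a space of dimension at most $e_n$. The row is therefore dependent with probability at most $\min\{1,2^{e_n-\sigma_n}\}$. By (10), link $i$ contributes at most $3N_i\sum_{n\ge1}e^{-c(n+n_0)}$, whatever the horizon. ∎

Theorems 2 and 3 prove Theorem 1(i).

### D. Necessity for Arbitrary PPMs

In this subsection, all information quantities are conditioned on $(U,\gamma,\gamma^e)$. The first lemma is the converse of [11], adapted to variable-length packets.

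**Lemma 3.** If a scheme has budget $B$ and $L_n=o(n)$, then $\limsup_n\frac1nI(\mathbf x;\zeta_{i,0:n})\le\mathscr S_i$.

*Proof.* Drop the index $i$. At time $k$, write $P=\zeta_{0:k-1}$ and $P^e=\zeta^e_{0:k-1}$. All sums run over $k\le n$.

The outcomes at time $k$ are independent of $z_k$ and of the past. The chain rule therefore gives
$$I_n:=I(\mathbf x;\zeta_{0:n})=p\sum I(\mathbf x;z_k|P),$$
$$I_n\le u\sum I(\mathbf x;z_k|P,P^e),\qquad q\sum I(\mathbf x;z_k|P^e)\le L_n .$$
Put $V_n=\sum H(z_k|P,P^e,\mathbf x)$. Then
$$\begin{aligned}uV_n&=H(\zeta_{0:n},\zeta^e_{0:n}|\mathbf x)\ge H(\zeta^e_{0:n}|\mathbf x)=q\sum H(z_k|P^e,\mathbf x)\\&\ge q\sum H(z_k|P,P^e)-L_n\ge qV_n+\frac quI_n-L_n .\end{aligned}$$
Prefix-freeness gives
$$\sum\mathbb E|z_k|\ge\sum H(z_k|P)\ge I_n/p+V_n .$$
Eliminate $V_n$, using $u-q=p(1-q)$. The result is
$$\frac{I_n}{s}\le\sum\mathbb E|z_k|+\frac{L_n}{p(1-q)} ,$$
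which proves the claim. ∎

The main obstacle is that a scheme need not work in blocks. During an outage the user may fall behind by an amount proportional to the length of the outage, and the packets may mix information from the entire past. The next proof shows that neither freedom enlarges the region.

**Theorem 4.** If a scheme has budget $B$, bounded mean-square error and $L_n=o(n)$, then $\mathscr S\in\mathcal R$.

*Proof.* We average over a starting time $t$. For nonnegative sequences with bounded Cesàro means, let
$$\langle f_t\rangle=\lim\,(1-\varrho)\sum_{t\ge0}\varrho^tf_t .$$
The limit is taken along one sequence $\varrho\uparrow1$, chosen by a diagonal argument to serve the countably many sequences used below. This mean is linear, monotone and shift invariant. It is at most the upper Cesàro limit.

For a window length $\ell$, define
$$\mathcal P_t=(x_{0:t},\zeta_{[M],0:t}),\qquad W_j=\lfloor\xi_{j,t+\ell}\rfloor,\qquad Y_i=\zeta_{i,t+1:t+\ell}.$$

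*Step 1: the surviving links determine a mode, with look-ahead.* Fix a demand $(j,S)$, and put $F=[M]\setminus S$. By (3), there is an integer $K\geq2$ with $(K-1)h_j>K\mathscr C(F)$. Let $Y'_S=\zeta_{S,t+\ell+1:t+K\ell}$.

Let $\mathcal O$ be the event that every link in $F$ drops all packets from time $t+1$ to time $t+K\ell$. On $\mathcal O$, the estimate $\hat x_{t+K\ell}$ is a fixed function $\phi$ of $(U,\zeta_{[M],0:t},Y_S,Y'_S)$.

The sensors in $S$ do not see the acknowledgments of $F$. So these arguments and $\mathbf x$ are jointly independent of $\mathcal O$. Hence, unconditionally,
$$\mathbb E\|x_{t+K\ell}-\phi\|^2\le2^{2K\ell\mathscr C(F)}\sup_k\mathbb E\|x_k-\hat x_k\|^2 .$$

Let $w_{j,k}$ be the component of $w_k$ in mode $j$. Then
$$\xi_{j,t+\ell}=A_j^{-(K-1)\ell}\xi_{j,t+K\ell}-\sum_{m=1}^{(K-1)\ell}A_j^{-m}w_{j,t+\ell+m},$$
and $\|A_j^{-m}\|=2^{-mh_j+o(m)}$. By the choice of $K$, applying $A_j^{-(K-1)\ell}$ to the $j$th component of $\phi$ estimates $\xi_{j,t+\ell}$ with mean-square error bounded uniformly in $t$ and $\ell$. An integer vector with bounded second moment has bounded entropy, so
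$$H(W_j|Y_S,Y'_S,\mathcal P_t)=O(1).\tag{11}$$

*Step 2: the look-ahead can be removed.* Put
$$a_t(m)=H(\zeta_{S,t+m}\mid\zeta_{S,0:t+m-1},\mathcal P_t),\qquad \bar a(m)=\langle a_t(m)\rangle .$$
Since $a_{t+1}(m)\le a_t(m+1)$, the sequence $\bar a(m)$ is nondecreasing. It is bounded by $\sum_iB_i$, so it converges.

Both $W_j$ and $(Y_S,\mathcal P_t)$ are functions of $\mathcal P_{t+\ell}$. Therefore
$$\begin{aligned}I(W_j;Y'_S|Y_S,\mathcal P_t)&\le H(Y'_S|Y_S,\mathcal P_t)-H(Y'_S|\mathcal P_{t+\ell})\\&=\sum_{m=\ell+1}^{K\ell}\big[a_t(m)-a_{t+\ell}(m-\ell)\big].\end{aligned}$$
The mean of the last sum is $\sum_{m=\ell+1}^{K\ell}[\bar a(m)-\bar a(m-\ell)]$. This is $o(\ell)$, because $\bar a$ converges. Together with (11), it gives
$$\big\langle H(W_j|Y_S,\mathcal P_t)\big\rangle=o(\ell).\tag{12}$$

*Step 3: independent messages.* Since $Q>0$, we can write $w_{t+1}=w'+\sum_{j\geq1}\omega_j$ with independent Gaussian terms. Here $\omega_j\in X_j$ has covariance $\sigma^2I$, for a small fixed $\sigma>0$. Set
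$$\Omega^-=(\mathcal P_t,w',w_{t+2:t+\ell}),\qquad \Omega=\big(\Omega^-,(\operatorname{frac}\xi_{j,t+\ell})_{j\in[J]}\big).$$
Given $\Omega^-$, the vector $\xi_{j,t+\ell}$ is a known translate of $A_j^{\ell-1}\omega_j$. The $W_j$ are therefore independent given $\Omega$.

A fractional part has nonpositive differential entropy. Hence $H(W_j|\Omega)$ is at least the differential entropy of $A_j^{\ell-1}\omega_j$, which is $\ell\eta_j-O(1)$. The second moment of this vector is $2^{2\ell h_j+o(\ell)}$, which gives a matching upper bound. Thus, uniformly in $t$,
$$H(W_j|\Omega)=\ell\eta_j+o(\ell).\tag{13}$$

*Step 4: deterministic encoders at the secrecy rates.* The pair $(\Omega,W_j)$ determines $\omega_j$. By Assumption 1, $(\Omega,W_{J_i})$ therefore determines $C_ix_k$ for all $k\le t+\ell$.

Given $\mathbf x$, the streams of different sensors are independent. The law of $\zeta_{i,0:t+\ell}$ depends on $\mathbf x$ only through these values $C_ix_k$. It follows that the $Y_i$ are independent given $(\Omega,W_{[J]})$, and that the conditional law of $Y_i$ depends only on $(\Omega,W_{J_i})$. It also follows that
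$$H(Y_i|\Omega,W_{J_i})=H(Y_i|\zeta_{i,0:t},\mathbf x).$$
As $\Omega$ contains $\zeta_{i,0:t}$, the chain rule and Lemma 3 give
$$\big\langle I(W_{J_i};Y_i|\Omega)\big\rangle\le\big\langle I(\mathbf x;Y_i|\zeta_{i,0:t})\big\rangle\le\ell\mathscr S_i .\tag{14}$$

Apply (T2) to each $Y_i$, with mutually independent variables $Z_i$. By conditional independence, this preserves the joint law of $(\Omega,W_{[J]},Y_{[M]})$. Define
$$g_\ell(\cdot)=\frac1\ell\big\langle H(\cdot\mid\Omega,Z_{[M]})\big\rangle .$$
These functions are almost entropic and uniformly bounded. Let $g$ be a limit point as $\ell\to\infty$.

Condition (4) follows from (13) and independence. Condition (5), with $r=\mathscr S$, follows from (T2), (14) and Jensen's inequality. Condition (6) follows from (12), since $\Omega$ contains $\mathcal P_t$. ∎

This proves Theorem 1(ii).

### E. Exact Conditions

The next lemma uses a translation argument for encoders that know every message; compare [23].

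**Lemma 4.** Let $r\in\mathcal R$, and suppose that every sensor has $J_i=[J]$ or $r_i\ge\eta(J_i)$. Then $r\in\mathcal R_0$.

*Proof.* Apply (T1) to a function $g$ satisfying (4)–(6), and call the resulting variables $W_j$ and $Y_i$. Identify the support of $W_j$ with a cyclic group of order $\nu_j$.

Take messages of $\lceil\tau\eta_j\rceil$ bits. Divide $m_j$ by $\nu_j$, with quotient $a_j$ and remainder $a'_j$. The quotient takes $2^{O(\epsilon\tau)}$ values.

By (4), the support of $W_{[J]}$ has density at least $2^{-(J+1)\epsilon\tau}$ in the product of the groups. For large $\tau$, random choice and a union bound then give a list of $2^{O(\epsilon\tau)}$ shifts such that every $a'$ is moved into this support by some shift.

Each sensor with $J_i=[J]$ finds the first such shift and the resulting point $w$. It then finds the first $y$ for which $(w,y)$ is in the joint support. All these sensors find the same $(w,y)$. Each sends $y_i$ together with a header containing:

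- the index of the shift and all the quotients;
- for each $i'$, the position of $y_{i'}$ among the values compatible with $w_{J_{i'}}$;
- for each demand $(j,S)$, the position of $w_j$ among the values compatible with $y_S$.

By (5), (6) and quasi-uniformity, the header has $O(\epsilon\tau)$ bits, and $y_i$ has at most $\tau r_i+O(\epsilon\tau)$ bits. Every other sensor sends $m_{J_i}$ uncoded.

Let $(j,S)$ be a demand. If $S$ contains a sensor of the first kind, the header and the words yield $y_S$, then $w_j$, and then $m_j$. Otherwise, (4)–(6) force $j\in J_i$ for some $i\in S$, and $m_j$ is received uncoded. ∎

**Lemma 5.** If every $h_j$ equals $h$, then $\mathcal R=\mathcal R_0$. Both consist of the $r\ge0$ such that
$$\sum_{i\notin F:\ J_i\cap\mathcal J\ne\emptyset}r_i\ \ge\ \eta(\mathcal J)\qquad\text{for all }\mathcal J\subseteq[J]\text{ and all }F\text{ with }\mathscr C(F)<h.\tag{15}$$

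*Proof.* Independent uniform messages show that $\mathcal R_0\subseteq\mathcal R$. For $r\in\mathcal R$ and $S=[M]\setminus F$, conditions (4) and (6) give
$$\eta(\mathcal J)\le g(Y_S|W_{[J]\setminus\mathcal J}).$$
By (5), the right side is at most the sum in (15).

Conversely, assume (15). Let $m_j$ consist of $\lceil\tau\eta_j\rceil$ symbols from a field of characteristic 2. Let sensor $i$ send $\lceil\tau r_i\rceil+J$ linear combinations of the symbols it observes.

For each relevant $S$, (15) implies Hall's condition for matching all message symbols to combinations sent by $S$. Some maximal minor is therefore a nonzero polynomial in the coefficients. Over a large field, one choice of coefficients makes all these minors nonzero. Let $\tau\to\infty$. ∎

*Proof of Theorem 1(iii).* If $\mathscr S\in\mathcal R$, then Lemma 4 or Lemma 5 gives $\mathscr S\in\mathcal R_0$. Part (i) then applies to every $B'>B$. Conversely, if $B$ is attainable, part (ii) shows that $\mathcal R$ contains every vector greater than $\mathscr S$. Since $\mathcal R$ is closed, it contains $\mathscr S$. ∎

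**Corollary 1.** Under Assumptions 1 and 2, if all unstable eigenvalues have modulus $2^h$, then $B$ is attainable if and only if $r=\mathscr S$ satisfies (15).

**Corollary 2.** Let Assumptions 1 and 2 hold, and let every $(A,C_i)$ be detectable. Suppose that all links have the same $p$, $q$ and budget, and hence common values $\mathscr C$ and $\mathscr S$. The budget is attainable if and only if $M\mathscr C>\max_jh_j$ and
$$\mathscr S\ \ge\sum_{|\lambda|>1}\frac{\log|\lambda|}{M-\big\lfloor\log|\lambda|/\mathscr C\big\rfloor},\tag{16}$$
where the sum runs over the eigenvalues of $A$ with multiplicity.

*Proof.* Put $k_j=M-\lfloor h_j/\mathscr C\rfloor$. The pair $(j,S)$ is a demand exactly when $|S|\ge k_j$. If some $k_j\le0$, then $\mathcal R$ is empty. Otherwise we have symmetric multilevel diversity coding, and we recall the argument of [14].

An $(M,k_j)$ maximum-distance-separable code for each mode achieves the rate $\sum_j\eta_j/k_j$, which is the right side of (16).

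For the converse, order the modes so that $k_1\le\dots\le k_J$. Let $\phi_j(k)$ be the average of $g(Y_S|W_{[j-1]})/k$ over all $S$ of size $k$. By Han's inequality, $\phi_j$ is nonincreasing. By (4) and (6), $\phi_j(k_j)=\eta_j/k_j+\phi_{j+1}(k_j)$. Hence $\mathscr S\ge\phi_1(1)\ge\sum_j\eta_j/k_j$. ∎

Thus the total secrecy capacity $M\mathscr S$ needed equals the topological entropy only when $\mathscr C>\max_jh_j$. Otherwise it is strictly larger.

### F. Undecidability

Yashfe [19] proved that no algorithm decides whether the rank function of a given finite matroid is almost entropic. We encode this question in a PPFE problem.

**Theorem 5.** Fix a rational $q\in[0,1)$. No algorithm decides whether $B$ is attainable, even for instances with all of the following properties:

- $A$ is an integer diagonal matrix with two distinct eigenvalues;
- each $C_i$ consists of rows of the identity, and all covariances are identity matrices;
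- $p_i$ and $B_i$ are rational, and $q_i=q$;
- Assumptions 1 and 2 and condition (H1) hold.

*Proof.* Take a matroid on a ground set $G$, with rank function $\operatorname{rk}$, $a$ circuits and $b$ bases. We may assume $a\ge1$, since a matroid without circuits is entropic.

*The instance.* Use a mode $e$ for each $e\in G$, and one further unstable mode $\circ$. Put $\omega=2a+b(2a+2)$, and choose the sensors as follows.

| Sensor | Modes observed | $\mathscr C_i$ |
|---|---|---|
| one for each circuit $C$ | $C$ | $2$ |
| one for each basis $D$ | $D\cup\{\circ\}$ | $2a+2$ |
| one main sensor $*$ | all | $\omega$ |

This means that $p_i=1-4^{-\mathscr C_i}$. Set
$$h_\circ=\omega-1,\qquad h_e=b(2a+2)-1,\qquad d_\circ=h_e,\qquad d_e=h_\circ ,$$
and let $A_j=2^{h_j}I$. Every mode has entropy rate $\eta=h_\circ h_e$. Capacities are even and growth rates are odd, so Assumption 2 holds.

Choose the budgets so that $\mathscr S_*=(|G|-\operatorname{rk}G)\eta$, and $\mathscr S_i=\eta(J_i)$ for the other sensors. They are rational by (2), and (H1) holds.

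By (3), $(\circ,S)$ is a demand exactly when $S$ contains $*$ and at least one other sensor. Likewise, $(e,S)$ is a demand exactly when $S$ contains $*$ and a basis sensor.

For $i\ne*$ we may replace $Y_i$ by $W_{J_i}$ in (5) and (6). Divide by $\eta$ and write $Y=Y_*$. By Theorem 1(iii), $B$ is attainable exactly when there is an almost entropic $g$ in which $W_\circ$ and the $W_e$ are independent with value 1, $Y$ is a function of them, and
$$g(Y)\le|G|-\operatorname{rk}G,\qquad g(W_\circ|Y,W_C)=0,\qquad g(W_G|Y,W_\circ,W_D)=0\tag{17}$$
for all circuits $C$ and bases $D$. We show that such a $g$ exists if and only if $\operatorname{rk}$ is almost entropic.

*From $g$ to the matroid.* The function $f(E)=g(W_E|Y,W_\circ)$, for $E\subseteq G$, is almost entropic, and $f(\{e\})\le1$. For a basis $D$, (17) gives
$$|G|+1=g(Y)+g(W_\circ|Y)+f(D)\le(|G|-\operatorname{rk}G)+1+\operatorname{rk}G .$$
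Equality holds throughout. So $g(W_\circ|Y)=1$ and $f(D)=|D|$. By subadditivity, $f(E)=|E|$ for every independent set $E$.

For a circuit $C$, (17) gives
$$f(C)=g(W_C|Y)-g(W_\circ|Y)\le|C|-1 .$$
Each element of a circuit therefore adds nothing to the rest of that circuit. By submodularity, every set has the same value as a maximal independent subset of it. Thus $f=\operatorname{rk}$.

*From the matroid to $g$.* Apply (T1) to $\operatorname{rk}$, obtaining variables $V=(V_e)_{e\in G}$. Regard each $V_e$ as taking values in $\mathbb Z_N$, where $N=\lceil2^{(1+\epsilon)\tau}\rceil$.

Let $W_\circ$ and the $W_e$ be uniform on $\mathbb Z_N$, and let $\sigma:\mathbb Z_N\to\mathbb Z_N^G$ be a uniformly random function. Take all of these independent of each other and of $V$. Define
$$Y=W_G-V-\sigma(W_\circ).$$
We check three bounds. First,
$$I(W_\circ,W_G;Y|\sigma)\le|G|\log N-H(V)=(|G|-\operatorname{rk}G)\tau+O(\epsilon\tau).$$
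Second, $(Y,W_\circ,W_D,\sigma)$ determines $V_D$. Hence
$$H(W_G|Y,W_\circ,W_D,\sigma)\le H(V|V_D)\le2\epsilon\tau .$$
Third, for a circuit $C$, consider the set of $w\in\mathbb Z_N$ for which $W_C-Y_C-\sigma_C(w)$ lies in the support of $V_C$. It contains $W_\circ$. Its expected size is at most
$$1+N\cdot2^{(|C|-1+\epsilon)\tau}N^{-|C|}\le1+2^{\epsilon\tau}.$$
By Jensen's inequality, $H(W_\circ|Y,W_C,\sigma)\le\epsilon\tau+1$.

Now apply (T2) to write $Y$ as a function of $(W_\circ,W_G,\sigma,Z)$. Take entropies conditioned on $(\sigma,Z)$ and divide by $\tau$. Any limit point as $\epsilon\to0$ and $\epsilon\tau\to\infty$ is a function $g$ of the required kind.

The instance is computable from the matroid, so the theorem follows from [19]. ∎

**Remark 1.** Privacy alone can cause this undecidability. The construction also works with $q=1-1/(|G|+2)$. Then (2) gives $p_*B_*\ge\mathscr S_*/(1-q)>(|G|+1)\eta$. Without the eavesdropper, the main sensor could send every mode by itself, so every such instance would be feasible.

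## IV. Numerical Examples

The following values are computed from Corollaries 1 and 2.

*Example 1.* Let $A=\operatorname{diag}(2^{1.5},2^{0.5})$, whose topological entropy is 2 bits. Three sensors observe the whole state over identical links. By (16), the secrecy capacity needed on each link is a step function of $p$.

| Reception probability | Least $\mathscr S$ |
|---|---|
| $p<0.5$ | none suffices |
| $0.5<p<1-2^{-1.5}$ | $5/3$ |
| $1-2^{-1.5}<p<0.875$ | $11/12$ |
| $p>0.875$ | $2/3$ |

For $p=0.75$ and $q=0.5$, (2) gives $s=0.35$. The least attainable budget is then $55/21\approx2.62$ bits per packet, compared with $11/9\approx1.22$ without the eavesdropper.

At a budget of 2 bits, the total channel capacity is 3 and the total secrecy capacity is 2.1. Both exceed the topological entropy. Nevertheless, every scheme with bounded error leaks at a positive rate, in the sense that $\limsup_nL_n/n>0$.

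*Example 2.* Let $A=2^{1.5}I_2$ and $p_i=0.75$. Sensors 1 and 2 observe one coordinate each, and sensor 3 observes both. The demands say that any single link must be dispensable. By Corollary 1, the budget is attainable exactly when $\mathscr S_i\ge1.5$ for all three links.

At this corner, sensor 3 sends the modulo-2 sum of its two labels. Coding the two modes separately would require $\mathscr S_3\ge3$. An optimal PPM may thus have to combine dynamically unrelated modes, although the sensors never communicate.

## V. Conclusions

Under Assumptions 1 and 2, private fusion with per-link acknowledgments is governed by a static diversity coding problem. The channel capacities decide which links each mode must be able to do without. The secrecy capacities give the rates available for that purpose. The characterization is exact under (H1) or (H2), explicit in the cases of Corollaries 1 and 2, and undecidable already under (H1).

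Outside (H1) and (H2), we have proved only the inner bound $\mathcal R_0$ and the outer bound $\mathcal R$, and we do not claim that they coincide. The results concern average packet lengths and boundedness of the error. The construction uses growing key memory and a delay that increases as the permitted leakage decreases. Theorem 5 concerns exact thresholds and does not rule out approximating them.
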